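\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\thH}{\widehat{\theta}_{\mathrm{H}}}
\newcommand{\dH}{\widehat{d}_{\mathrm{H}}}
\newcommand{\toD}{\xrightarrow{\mathcal{D}}}

\title{The Hyv\"arinen scoring rule in Gaussian fractional time series models: limit laws and sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score matching estimates the parameters of a Gaussian time series without using the normalising constant of its density. For a single series of length $T$, the limit distribution of the estimator has been available for causal invertible ARMA models. We find it for every memory parameter $d\in(-1/2,1/2)$, in a class containing the ARFIMA models and fractional Gaussian noise. For $d>-1/4$ the estimator is asymptotically normal at rate $\sqrt T$, with an explicit covariance matrix. At $d=-1/4$ the rate is $(T/\log^3T)^{1/2}$. For $d<-1/4$ it is $T^{1+2d}/\log T$, and the limit is a non-Gaussian law determined by the fractional Laplacian on an interval. The estimator of $d$ is consistent exactly when $d\ge-1/2$.

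We also allow the mean to be unknown. This changes only the non-Gaussian limit, although for long-memory fractionally differenced white noise the estimator of the mean itself is consistent only when $d<1/3$.
\end{abstract}

\section{Introduction}

The likelihood of a Gaussian time series contains the determinant of a covariance matrix whose order is the length of the series. This determinant enters only through the normalising constant, so it is absent from the score matching criterion of Hyv\"arinen (2005) \cite{Hyv}. In this paper we determine the statistical cost of removing it when the spectral density may have a pole or a zero at the origin.

The Hyv\"arinen score is one of the local proper scoring rules characterised by Parry {\em et al.} (2012) \cite{Parry}. For independent observations, the theory of minimum score estimation is described by Dawid and Musio (2014) \cite{DM} and Dawid {\em et al.} (2016) \cite{DMV}, and Nagai and Yano (2026) \cite{NY} characterise the models in which score matching is efficient. The work closest to ours is that of Columbu {\em et al.} (2019) \cite{CMMD}. For a single series they state a consistency theorem for Gaussian linear processes, and an asymptotic normality theorem for causal invertible autoregressive moving average (ARMA) processes. They examine fractional models by simulation, using many short series. A related criterion, built from the periodogram and the interpolation error, was shown to give asymptotically normal estimators by Suto {\em et al.} (2016) \cite{SLT}.

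Likelihood methods for fractional models are well understood. Fox and Taqqu (1986) \cite{FT} and Dahlhaus (1989) \cite{Dahl} treated long memory. Lieberman {\em et al.} (2012) \cite{LRR} and Takabatake {\em et al.} (2025) \cite{TYZ} obtained normal limits at rate $\sqrt T$ for every memory parameter $d<1/2$, and the latter authors also established efficient joint estimation of the mean.

The Hyv\"arinen estimator behaves differently. If the true memory parameter is $d_0$, our results for its estimator are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
True value & Estimation error & Limit law\\
\hline
$-1/4<d_0<1/2$ & of order $T^{-1/2}$ & normal\\
$d_0=-1/4$ & of order $T^{-1/2}\log^{3/2}T$ & normal\\
$-1/2<d_0<-1/4$ & of order $T^{-1-2d_0}\log T$ & non-Gaussian\\
$d_0=-1/2$ & tends to zero & not determined here\\
$d_0<-1/2$ & does not tend to zero & \\
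\hline
\end{tabular}
\end{center}
In the first three cases we obtain the limit law of the whole parameter vector. The ARMA models correspond to $d_0=0$. The last line shows that the consistency theorem of \cite{CMMD} needs an additional hypothesis.

A transition of this type is familiar for sample variances and autocovariances, where it occurs at $d=+1/4$: see Rosenblatt (1961) \cite{Ros}, Dobrushin and Major (1979) \cite{DoM} and Hosking (1996) \cite{Hos96}. Here the sign is reversed because the score involves the inverse covariance matrix. The non-Gaussian limit is governed by the smallest eigenvalues of a Toeplitz matrix. Their scaling goes back to Parter (1961) \cite{Parter} and Widom (1961) \cite{Widom}; for the inverse matrix see also Rambour and Seghier (2010) \cite{RS}. We prove the version that we need.

Section~2 recalls the scoring rule. Section~3 specifies the models and states the results, first with known and then with unknown mean. Section~4 evaluates the efficiency in three examples, and Section~5 concludes. All proofs are in the Appendices.

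\section{Scoring rules}

A scoring rule assigns a loss $S(x,Q)$ to a quoted distribution $Q$ when $x$ is observed. It is {\em proper} if quoting the true distribution minimises the expected loss. For a smooth positive density $q$ on $\Real^T$, the Hyv\"arinen score is
\begin{equation}\label{score}
S(x,Q)=\sum_{t=1}^T\frac{\partial^2\log q(x)}{\partial x_t^2}+\frac12|\nabla_x\log q(x)|^2,
\end{equation}
where $|\cdot|$ is the Euclidean norm. Multiplying $q$ by a constant does not change it.

A {\em minimum score estimator} minimises the observed score over a parametric family. In a regular model with independent replicates its asymptotic covariance is $K^{-1}JK^{-1}$. Here the {\em sensitivity matrix} $K$ is the expected Hessian of the score and the {\em variability matrix} $J$ is the covariance of its gradient \cite{DM,DMV}. For a single series, the analogues of $K$ and $J$ are spectral integrals. We shall see that $J$ diverges at $d=-1/4$ and $K$ at $d=-1/2$.

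\section{Gaussian linear time series models}

Write $\av{h}=(2\pi)^{-1}\int_{-\pi}^{\pi}h(\omega)\,d\omega$. Let $(y_t)$ be a stationary Gaussian process with mean $\mu$ and lag-$j$ autocovariance $\av{f_\theta e^{ij\omega}}$, where
\begin{equation}\label{model}
f_\theta=\sigma^2\bar f_\lambda,\qquad
\bar f_\lambda(\omega)=|1-e^{i\omega}|^{-2d(\lambda)}g_\lambda(\omega),\qquad
\theta=(\sigma^2,\lambda)\in(0,\infty)\times\Lambda.
\end{equation}
The true values are $\mu_0$ and $\theta_0=(\sigma_0^2,\lambda_0)$. We put $f_0=f_{\theta_0}$, $d_0=d(\lambda_0)$ and $c_0=\sigma_0^2g_{\lambda_0}(0)$, and use two assumptions.
\begin{itemize}
\item[(A1)] The set $\Lambda\subset\Real^{m-1}$ is compact and $d:\Lambda\to(-\infty,1/2)$ is continuous. The function $g_\lambda(\omega)$ is positive, even in $\omega$ and continuous on $\Lambda\times[-\pi,\pi]$. If $f_\theta=f_0$ almost everywhere, then $\theta=\theta_0$.
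\item[(A2)] The point $\lambda_0$ is interior to $\Lambda$. Near it, the derivatives of $d$ and $g$ in $\lambda$ up to order three exist and are continuous in $(\lambda,\omega)$. The components of $\ell=\nabla_\theta\log f_\theta|_{\theta=\theta_0}$ are linearly independent functions of $\omega$.
\end{itemize}
No differentiability in $\omega$ is required. Identifiable causal invertible ARMA models satisfy these conditions with $d\equiv0$. So do their fractional (ARFIMA) versions, and fractional Gaussian noise with Hurst index $d+1/2$.

Let $\Sigma_\theta=\sigma^2\Gamma_\lambda$ be the covariance matrix of $Y=(y_1,\dots,y_T)^\top$, and let $\one$ be the vector of ones. The score \eqref{score} is
\begin{equation}\label{H}
H(\mu,\theta)=-\tr\Sigma_\theta^{-1}+\tfrac12|\Sigma_\theta^{-1}(Y-\mu\one)|^2.
\end{equation}

\subsection{Asymptotic results for a series with known mean}

Take $\mu_0=0$ and write $H(\theta)=H(0,\theta)$. Let $\thH=(\widehat\sigma^2,\widehat\lambda)$ be any measurable minimiser of $H$ over $(0,\infty)\times\Lambda$, and put $\dH=d(\widehat\lambda)$. Define
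\begin{equation}\label{R}
R_T(\lambda)=\frac{|\Gamma_\lambda^{-1}Y|}{\tr\Gamma_\lambda^{-1}}.
\end{equation}
For fixed $\lambda$ the minimum of $H$ is $-1/\{2R_T(\lambda)^2\}$, attained at $\sigma^2=R_T(\lambda)^2\tr\Gamma_\lambda^{-1}$. Thus $\thH$ exists and $\widehat\lambda$ minimises $R_T$. The contrast of \cite{SLT} is the frequency-domain counterpart of $TR_T^2$.

We first locate the boundary of consistency.

\begin{theorem}\label{th:1}
Assume {\rm(A1)} and let $T\to\infty$.
\begin{itemize}
\item[\rm(a)] If $d_0>-1/2$, then $\thH\to\theta_0$ almost surely.
\item[\rm(b)] If $d_0=-1/2$, then $\dH\to d_0$ in probability.
\item[\rm(c)] If $\min_\Lambda d<d_0<-1/2$, then $\liminf\Pr(|\dH-d_0|>\delta)>0$ for some $\delta>0$.
\end{itemize}
\end{theorem}

In part (a), the set $\Lambda$ may contain non-invertible models. Part (c) applies, for instance, to ARFIMA$(0,d,0)$ with $d\in[-1,0]$ and $d_0=-3/4$. This is a Gaussian linear process with square-summable coefficients, identified by its autocovariances at lags $0$ and $1$. It is therefore a counterexample to Theorem~1 of \cite{CMMD} as stated.

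To describe the limit laws, put
\begin{equation}\label{KJ}
K=\av{\ell\ell^\top/f_0},\qquad J=2\av{\ell\ell^\top/f_0^2},\qquad b=\frac{2}{c_0}K^{-1}\nabla d,
\end{equation}
where $\nabla d$ is the gradient of $\theta\mapsto d(\lambda)$ at $\theta_0$. The matrix $K$ is finite and positive definite for $d_0>-1/2$, and so is $J$ for $d_0>-1/4$.

For real $x,z\in L^2(0,1)$, extended by zero to $\Real$, let $\widehat x(\xi)=\int x(s)e^{-i\xi s}ds$ and
\[
\cE_\alpha(x,z)=\frac1{2\pi}\int_\Real|\xi|^\alpha\,\widehat x(\xi)\,\overline{\widehat z(\xi)}\,d\xi,\qquad \cE_\alpha(x)=\cE_\alpha(x,x).
\]
Suppose that $\alpha=-2d_0\in(1/2,1)$. For $h\in L^2(0,1)$, let $Gh$ be the unique element of $\{x:\cE_\alpha(x)<\infty\}$ such that $\cE_\alpha(Gh,z)=(h,z)$ for every $z$ in that space, where $(\cdot,\cdot)$ is the $L^2$ inner product. The operator $G$ is the inverse of the fractional Laplacian of order $\alpha$ on $(0,1)$ with zero exterior condition. It is positive and compact. Denote its eigenvalues by $\nu_1\ge\nu_2\ge\cdots$ and its orthonormal eigenfunctions by $e_k$. Lemma~\ref{lem:G} gives $\sum\nu_k^2<\infty$, so for independent standard normal variables $Z_k$ we can define
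\[
W=\sum_{k=1}^\infty\nu_k(Z_k^2-1).
\]
Its third cumulant is $8\sum\nu_k^3>0$, so $W$ is not normal. Our main result follows.

\begin{theorem}\label{th:2}
Assume {\rm(A1)} and {\rm(A2)} and let $T\to\infty$.
\begin{itemize}
\item[\rm(i)] If $-1/4<d_0<1/2$, then
\[
\sqrt T\,(\thH-\theta_0)\toD N_m(0,K^{-1}JK^{-1}).
\]
\item[\rm(ii)] If $d_0=-1/4$, then
\[
\Big(\frac{T}{\log^3T}\Big)^{1/2}(\thH-\theta_0)\toD N_m\Big(0,\frac{2}{3\pi}\,bb^\top\Big).
\]
\item[\rm(iii)] If $-1/2<d_0<-1/4$, then
\[
\frac{T^{1+2d_0}}{\log T}\,(\thH-\theta_0)\toD Wb.
\]
\end{itemize}
\end{theorem}

When $d$ is one of the estimated parameters we have $\nabla d^\top b>0$, so the rates in (ii) and (iii) are exact for $\dH$. In those two cases the limit is concentrated on a line.

The case $d\equiv0$ of (i) is the setting of Theorem~2 of \cite{CMMD}. The matrix $V$ printed there is an infinite sum containing a term that does not depend on the summation indices, and it should be replaced by $J$. Theorems~\ref{th:1}(a) and~\ref{th:2} also hold, with the same proofs, when $\sigma^2$ is known and is deleted from $\theta$.

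\subsection{Estimation with unknown mean}

Let $(\widehat\mu_{\rm H},\thH^\circ)$ minimise \eqref{H} over $\Real\times(0,\infty)\times\Lambda$.

\begin{theorem}\label{th:3}
Theorems~\ref{th:1}{\rm(a)} and~\ref{th:2} hold for $\thH^\circ$, except that in {\rm(iii)} the variable $W$ is replaced by
\[
W^\circ=W-\Big\{\sum_{k=1}^\infty\nu_k^{1/2}(u_*,e_k)Z_k\Big\}^2,\qquad u_*=\frac{G1}{\|G1\|_{L^2}}.
\]
\end{theorem}

Since $\E W^\circ=-(u_*,Gu_*)<0$, estimating the mean shifts the centre of the limit law in case (iii). Under long memory it has no first-order effect on the estimation of $\theta$. This remains true even when the mean is estimated inconsistently, which can happen.

\begin{theorem}\label{th:4}
Consider {\rm ARFIMA}$(0,d,0)$, that is, $\lambda=d$ and $g\equiv1$, with $\Lambda\subset(-\infty,1/2)$ compact and $d_0\in(0,1/2)$ interior to $\Lambda$. Then $(\widehat\mu_{\rm H}-\mu_0)/s_T\toD N(0,1)$, where
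\[
s_T^2=\sigma_0^2\,\frac{\one^\top\Gamma_{d_0}^{-3}\one}{(\one^\top\Gamma_{d_0}^{-2}\one)^2}\asymp
\begin{cases}
T^{2d_0-1},&d_0<1/4,\\
T^{-1/2}\log T,&d_0=1/4,\\
T^{6d_0-2},&d_0>1/4.
\end{cases}
\]
In particular, $\widehat\mu_{\rm H}$ is consistent if and only if $d_0<1/3$.
\end{theorem}

Here $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity. For comparison, the sample mean has variance of order $T^{2d_0-1}$ throughout this range.

\section{Assessment of efficiency}

Theorem~\ref{th:2} gives the asymptotic relative efficiency (ARE), with respect to maximum likelihood, in the three models simulated in \cite{CMMD}. As in those simulations, $\mu=0$ and $\sigma^2=1$ are known. The simulated figures quoted below are theirs and refer to many independent series of length $50$, so exact agreement with a limit in $T$ is not expected.

\subsection{First order autoregressive models}

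Here $1/f=1+\phi^2-2\phi\cos\omega$ and $\ell=2\sum_{k\ge1}\phi^{k-1}\cos k\omega$. Hence $K=2$, $J=4(1+2\phi^2)$ and
\[
\mathrm{ARE}=\frac{1-\phi^2}{1+2\phi^2}.
\]
At $\phi=0.5$ and $0.9$ this equals $0.500$ and $0.073$. The simulated values are $0.508$ and $0.073$.

\subsection{First order moving average models}

Let $f=1+\vartheta^2+2\vartheta\cos\omega$ and $r=\vartheta^2<1$. We have $\vartheta\,\partial_\vartheta f=f-(1-r)$. For $k=1,2,3,4$, the quantity $(1-r)^{2k-1}\av{f^{-k}}$ equals $1$, $1+r$, $1+4r+r^2$ and $1+9r+9r^2+r^3$ respectively. Therefore
\[
K=\frac{2(1+2r)}{(1-r)^3},\qquad J=\frac{4(1+7r+2r^2)}{(1-r)^5},\qquad
\mathrm{ARE}=\frac{(1+2r)^2}{1+7r+2r^2}\ge\frac{32}{41}.
\]
At $\vartheta=0.5$ and $0.9$ the ARE is $0.78$ and $0.86$. The simulated values are $0.77$ and $0.73$.

\subsection{Fractionally differenced white noise}

For $s>-1/2$ let $M(s)=\av{|1-e^{i\omega}|^{2s}}=\Gamma(1+2s)/\Gamma(1+s)^2$, where $\Gamma(\cdot)$ is the gamma function. Then $K=M''(d)$ and, for $d>-1/4$,
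\[
J=2M''(2d),\qquad \mathrm{ARE}=\frac{M''(d)^2}{M''(0)\,M''(2d)}.
\]
The ARE is $1$ at $d=0$ and about $0.56$ at $d=1/4$, and it tends to about $0.33$ as $d\uparrow1/2$. It tends to zero as $d\downarrow-1/4$. For $-1/2<d_0<-1/4$, the limit in Theorem~\ref{th:2} is $2W/M''(d_0)$.

\subsection{Discussion}

By \eqref{KJ}, the Hyv\"arinen estimating equation weights the likelihood contribution of frequency $\omega$ by $1/f_0(\omega)$. The formulae above confirm the finding of \cite{CMMD} that this is costly for AR(1) models near the unit root and fairly harmless for invertible MA(1) models. For fractional noise the long-series picture is less favourable than their simulations, which report an ARE of $0.93$ at $d=1/4$. When $d_0<-1/4$ the weight is so large near the origin that frequencies of order $1/T$ dominate the gradient, and normality is lost.

\section{Conclusions}

We have found the limit distribution of the Hyv\"arinen estimator for all $|d_0|<1/2$, with known or unknown mean, and have shown that $-1/2$ is the exact boundary for consistent estimation of $d$. The usual sandwich approximation is valid for $d_0>-1/4$, which includes all of the stationary long-memory range. It fails for fractional Gaussian noise with Hurst index at most $1/4$. We have not determined the limit law at the single value $d_0=-1/2$, and the result on the estimator of the mean is proved only for fractionally differenced white noise.

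\section*{Appendix: Preliminary results}

By translation equivariance we take $\mu_0=0$. We write $\alpha=-2d(\lambda)>-1$, $\alpha_0=-2d_0$, $\alpha^\pm=\max(\pm\alpha,0)$, $f=f_\theta$, $\Sigma=\Sigma_\theta$ and $P=\Sigma^{-1}$. The positive constants $c,C$ do not depend on $T$, or on the parameter within the set under consideration. By (A1), $\bar f_\lambda\asymp|\omega|^\alpha$ uniformly on $\Lambda$.

For a $T\times T$ matrix, $\|A\|$ is the operator norm, $\|A\|_F$ is the Frobenius norm, and $\|A\|_p=\{T^{-1}\tr(A^*A)^{p/2}\}^{1/p}$ for $1\le p<\infty$. The norms $\|\cdot\|_p$ obey H\"older's inequality. Also $\|A\|\le T^{1/p}\|A\|_p$, and $\|A\|_F\le T^{1/p}\|A\|_p$ if $p\le2$.

Let $Z=\Sigma_{\theta_0}^{-1/2}Y$ and, for real $A$, let $Q(A)=Z^\top AZ-\tr A$. Diagonalising the symmetric part of $A$ gives the standard facts
\begin{equation}\label{Q}
\var Q(A)=\tr A^2+\tr AA^\top\le2\|A\|_F^2,\qquad \E|Q(A)|^q\le C_q\|A\|_F^q.
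\end{equation}
By Lyapunov's theorem, $Q(A)$ is asymptotically normal if $\|A\|^2=o\{\var Q(A)\}$.

For an even integrable function $h$, let $\cT(h)$ be the $T\times T$ matrix with entries $\av{he^{i(s-t)\omega}}$. For a vector $x$, put
\[
\check x(\omega)=\sum_{t=1}^Tx_te^{-it\omega},\qquad
\tilde x(\xi)=T^{-1/2}\check x(\xi/T)\,1_{\{|\xi|\le\pi T\}},
\]
so that $|\tilde x(\xi)|\le|x|$. Direct expansion and Bessel's inequality give
\begin{equation}\label{toep}
x^*\cT(h)x=\av{h|\check x|^2}=\frac1{2\pi}\int h(\xi/T)|\tilde x(\xi)|^2d\xi,\qquad
|\cT(h)x|^2\le\av{h^2|\check x|^2}.
\end{equation}
Let $v=v(\omega)$ be the unit vector with entries $T^{-1/2}e^{it\omega}$. Then $\cT(h)=T\av{hvv^*}$. Moreover $v^*\cT(h)v=F_Th$ is the Fej\'er mean of $h$, whose kernel is at most $C\min\{T,1/(T\omega^2)\}$ on $[-\pi,\pi]$. Since $x^*Px=\sup_z|x^*z|^2/z^*\Sigma z$, the Cauchy--Schwarz inequality gives $x^*Px\le\av{|\check x|^2/f}$. Taking $z=v$ for the lower bound, we obtain
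\begin{equation}\label{sand}
1/F_Tf\le v^*Pv\le F_T(1/f),\qquad \av{1/F_Tf}\le T^{-1}\tr P\le\av{1/f}.
\end{equation}

\begin{lemma}\label{lem:eig}
{\rm(a)} The $k$th largest eigenvalue of $\Gamma_\lambda^{-1}$ is at most $C(T/k)^{\alpha^+}$, uniformly on $\Lambda$.

{\rm(b)} For $\varphi\in C_c^\infty(0,1)$, let $\varphi_T$ have entries $T^{-1/2}\varphi(t/T)$. Then $\tilde\varphi_T\to\widehat\varphi$ pointwise, and $|\tilde\varphi_T(\xi)|\le C_j(1+|\xi|)^{-j}$ for every $j$. For each $\lambda$ and each $a\ge0$,
\begin{gather*}
T^\alpha\varphi_T^\top\Gamma_\lambda\varphi_T\to g_\lambda(0)\,\cE_\alpha(\varphi),\\
\limsup_{T}\ \sup_{\lambda:\,0\le\alpha\le a}T^{2\alpha}|\Gamma_\lambda\varphi_T|^2\le(\max g)^2\{\cE_0(\varphi)+\cE_{2a}(\varphi)\}.
\end{gather*}
\end{lemma}

\begin{proof}
(a) If $\alpha\le0$, then $\bar f_\lambda\ge c$ and the claim is clear. For $\alpha>0$ we use the argument of Li and Yau (1983) \cite{LY}. Let $x^{(1)},\dots,x^{(k)}$ be orthonormal eigenvectors for the $k$ smallest eigenvalues of $\Gamma_\lambda$, and let $s=\sum_j|\check x^{(j)}|^2$. Then $\av s=k$, and $s\le T$ by Bessel's inequality. The frequencies $|\omega|\le k/T$ contribute at most $k/\pi$ to $\av s$. Hence the sum of these eigenvalues is $\av{\bar f_\lambda s}\ge ck(k/T)^\alpha$, and the largest of them is at least $c(k/T)^\alpha$.

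(b) The function $\tilde\varphi_T$ is a Riemann sum for $\widehat\varphi$, and its decay follows from $j$ summations by parts. The other two statements follow from \eqref{toep} and dominated convergence.
\end{proof}

For an even real function $h$ with $fh$ integrable, define
\[
B(h)=P^{1/2}\cT(fh)P^{1/2},\qquad \rho_T=f\,v^*Pv.
\]
Then $B(1)=I$, $B(1/f)=P$ and $\tr B(h)=T\av{h\rho_T}$. The map $U$ sending $x$ to the trigonometric polynomial $\check z$, where $z=P^{1/2}x$, is an isometry into $L^2(f\,d\omega/2\pi)$. For a unit vector $x$,
\begin{equation}\label{prob}
x^*B(h)x=\av{hf|Ux|^2}
\end{equation}
is thus the expectation of $h$ under a probability measure. In particular $\|B(h)\|\le\sup|h|$.

Up to a change of basis, the $B(h)$ are generalised Toeplitz matrices in the sense of Grenander and Szeg\H o (1958) \cite{GS}. The next lemma combines a convexity argument of the type introduced by Berezin (1972) \cite{Ber} with the finite-rank comparison used for orthogonal polynomials, as in Simon (2009) \cite{Simon}.

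\begin{lemma}\label{lem:B}
Let $\theta$ range over a compact set on which $|\alpha|<1$.
\begin{itemize}
\item[\rm(a)] We have $\rho_T\le C(1+f)$. If $\alpha\ge0$, then $\rho_T\le C\min\{1,(T|\omega|)^\alpha\}$.
\item[\rm(b)] If $\Phi\ge0$ is convex on an interval containing the values of $h$, then $\tr\Phi(B(h))\le T\av{\Phi(h)\rho_T}$. In particular $\|B(h)\|_p^p\le C\av{|h|^p(1+f)}$.
\item[\rm(c)] Fix $\theta$. If $\av{|h_j|^{p_j}(1+f)}<\infty$, where $p_j<\infty$ and $\sum_{j=1}^k1/p_j\le1$, then
\[
T^{-1}\tr B(h_1)\cdots B(h_k)\to\av{h_1\cdots h_k}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Lemma~\ref{lem:eig} gives $\rho_T\le CfT^{\alpha^+}$. By \eqref{sand}, it remains to prove $F_T(1/f)(\omega)\le C|\omega|^{-\alpha}$ for $\alpha\ge0$. In the convolution defining the Fej\'er mean, $1/f(\omega')\le C|\omega|^{-\alpha}$ when $|\omega'|\ge|\omega|/2$. On $|\omega'|<|\omega|/2$ the kernel is at most $C/|\omega|$, and the integral of $1/f$ is at most $C|\omega|^{1-\alpha}$.

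(b) Apply Jensen's inequality to \eqref{prob} and sum over an orthonormal eigenbasis of $B(h)$.

(c) Let $h,h'$ be cosine polynomials, with $h'$ of degree $r$. Regarding them as multiplication operators,
\[
B(hh')-B(h)B(h')=U^*h(I-UU^*)h'Ux
\]
when both sides are applied to a vector $x$. This vanishes if the first $r$ and last $r$ coefficients of $Ux$ are zero. So the matrix on the left has rank at most $2r$, and its norm is bounded. By induction, for cosine polynomials $h_j$ the normalised trace in (c) is $\av{h_1\cdots h_k\rho_T}+O(1/T)$. Fej\'er's theorem and \eqref{sand} give $\rho_T(\omega)\to1$ for $\omega\ne0$, and (a) allows us to pass to the limit.

By (b) and H\"older's inequality, both sides of (c) are multilinear forms bounded by $C\prod_j\av{|h_j|^{p_j}(1+f)}^{1/p_j}$. Cosine polynomials are dense among the even functions in these norms, which proves the general case.
\end{proof}

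For $h=1/f$, the integrability condition in (c) holds with any $p\ge1$ such that $p\alpha<1$. For a function bounded by a power of $1+|\log|\omega||$, it holds with every $p$.

\section*{Appendix: Proof of Theorem \ref{th:1}}

Let $R_T^\circ(\lambda)=\min_\mu|\Gamma_\lambda^{-1}(Y-\mu\one)|/\tr\Gamma_\lambda^{-1}$, so that $R_T^\circ\le R_T$. For any vector $w\ne0$, random or not,
\begin{equation}\label{test}
R_T(\lambda)\ge\frac{|w^\top Y|}{|\Gamma_\lambda w|\,\tr\Gamma_\lambda^{-1}}.
\end{equation}
If $w^\top\one=0$, the same bound holds for $R_T^\circ$. We prove (a) for $\thH$ and $\thH^\circ$ together.

\paragraph{A lower bound.}
We claim that, almost surely, whenever $\lambda_T\to\lambda$ along a subsequence and $\alpha(\lambda)<1$,
\begin{equation}\label{low}
T^{-1}\tr\Gamma_{\lambda_T}^{-1}\to\av{1/\bar f_\lambda},\qquad
\liminf TR_T^\circ(\lambda_T)^2\ge\frac{\av{f_0/\bar f_\lambda^2}}{\av{1/\bar f_\lambda}^2}\in(0,\infty].
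\end{equation}
Both $F_T\bar f_{\lambda_T}\to\bar f_\lambda$ and $1/\bar f_{\lambda_T}\to1/\bar f_\lambda$ in $L^1$. The first statement therefore follows from \eqref{sand} and Fatou's lemma.

For the second, we work on the event that all sample autocovariances converge to their true values. It has probability one by ergodicity. Let $q=|1-e^{i\omega}|^2q_1$, where $q_1\ne0$ is a cosine polynomial, and let $r$ be the degree of $q$. Obtain $Y'$ from $Y$ by setting its first and last $r$ entries to zero, and define $w\in\Real^T$ by $\check w=q\check Y'$. Then $w^\top\one=\check w(0)=0$ and $T^{-1}w^\top Y\to\av{qf_0}$.

The measures $T^{-1}|\check Y'|^2d\omega$ converge weakly to $f_0\,d\omega$, because their Fourier coefficients converge. Also $q\bar f_{\lambda_T}$ converges uniformly to the continuous function $q\bar f_\lambda$. So \eqref{toep} gives $\limsup T^{-1}|\Gamma_{\lambda_T}w|^2\le\av{q^2\bar f_\lambda^2f_0}$, and by \eqref{test},
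\[
\av{1/\bar f_\lambda}^2\,\liminf TR_T^\circ(\lambda_T)^2\ge\av{qf_0}^2/\av{q^2\bar f_\lambda^2f_0}.
\]
Take a continuous even $\chi\ne0$ with $0\le\chi\le1$ that vanishes near zero. Let $q_1$ tend uniformly to $\chi\bar f_\lambda^{-2}|1-e^{i\omega}|^{-2}$. The right side tends to
\[
\av{\chi f_0/\bar f_\lambda^2}^2/\av{\chi^2f_0/\bar f_\lambda^2}\ge\av{\chi f_0/\bar f_\lambda^2}.
\]
Letting $\chi\uparrow1$ proves \eqref{low}.

\paragraph{Part (a).}
At $\theta_0$ we have $H=-\frac12\tr P+\frac12Q(P)$. Lemma~\ref{lem:B} gives $\|P\|_F\le CT^{1/p}$ for some $p\in(1,2]$. By \eqref{Q} and the Borel--Cantelli lemma, $T^{-1}H(\theta_0)\to-\frac12\av{1/f_0}$ almost surely. The minimised score is at most $H(\theta_0)$, and hence
\begin{equation}\label{up}
\limsup TR_T(\widehat\lambda)^2\le1/\av{1/f_0}\quad\text{almost surely}.
\end{equation}
With unknown mean, $R_T^\circ$ replaces $R_T$ here and in the formula for $\widehat\sigma^2$.

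Choose $a\in((1+\alpha_0)/2,1)$ and put $2\varepsilon=a-(1+\alpha_0)/2$. On $\{\alpha\ge a\}$, Lemma~\ref{lem:eig} gives
\[
\tr\Gamma_\lambda^{-1}\le CT^\alpha\sum_{j\le T}j^{-a}\le CT^{\alpha+1-a}.
\]
Take $k>1/\varepsilon$ linearly independent functions $\varphi^{(j)}\in C_c^\infty(0,1)$ that are antisymmetric about $1/2$, so that $\one^\top\varphi_T^{(j)}=0$. By \eqref{test} and Lemma~\ref{lem:eig}(b),
\[
\inf_{\alpha\ge a}\sqrt T\,R_T^\circ(\lambda)\ge cT^{2\varepsilon}\max_{j\le k}|T^{\alpha_0/2}Y^\top\varphi_T^{(j)}|.
\]
The covariance matrix of the $k$ normal variables on the right tends to the positive definite matrix with entries $c_0\cE_{\alpha_0}(\varphi^{(i)},\varphi^{(j)})$. The maximum is therefore below $T^{-\varepsilon}$ with probability $O(T^{-k\varepsilon})$, which is summable. So the left side tends to infinity almost surely, and \eqref{up} forces $\alpha(\widehat\lambda)<a$ eventually.

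By \eqref{low} and \eqref{up}, every limit point $\lambda$ of $\widehat\lambda$ now satisfies
\[
\av{f_0/\bar f_\lambda^2}\av{1/f_0}\le\av{1/\bar f_\lambda}^2.
\]
This is the equality case of the Cauchy--Schwarz inequality, so $\bar f_\lambda$ is proportional to $f_0$, and $\lambda=\lambda_0$ by (A1). The same two bounds then give $TR_T(\widehat\lambda)^2\to1/\av{1/f_0}$. Hence $\widehat\sigma^2\to\av{1/\bar f_{\lambda_0}}/\av{1/f_0}=\sigma_0^2$.

\paragraph{Part (b).}
Now $\alpha_0=1$. By \eqref{sand} and Fatou's lemma, $\E\{TR_T(\lambda_0)^2\}=T/\tr\Sigma_{\theta_0}^{-1}\to0$. Fix $\delta>0$. By \eqref{low} and compactness, the infimum of $TR_T^2$ over $\{\alpha\le1-\delta\}$ has a positive lower limit almost surely. On $\{\alpha\ge1+\delta\}$ we have $\tr\Gamma_\lambda^{-1}\le CT^\alpha$, so $\sqrt TR_T\ge c|T^{1/2}Y^\top\varphi_T|$ for a fixed $\varphi\ne0$. The variable $T^{1/2}Y^\top\varphi_T$ has a non-degenerate normal limit. With probability tending to one, $\widehat\lambda$ thus lies in neither set.

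\paragraph{Part (c).}
We find a shift of the data that moves the minimiser but changes the law of the data by a bounded amount. Choose $\lambda_1$ with $\alpha_1=\alpha(\lambda_1)>\alpha_0>1$, and write $\Gamma_1=\Gamma_{\lambda_1}$. Choose $\delta>0$ such that $\alpha_0-2\delta>1$ and $a=\alpha_0+2\delta<\alpha_1$, and let $\Lambda'=\{\lambda:|d(\lambda)-d_0|\le\delta\}$. Lemma~\ref{lem:eig} gives $\tr\Gamma_\lambda^{-1}\le CT^\alpha$ on $\Lambda'$ and $\tr\Gamma_1^{-1}\asymp T^{\alpha_1}$; for the lower bound, use the Rayleigh quotient of any $\varphi_T$.

Write $R_T(\lambda;x)$ for \eqref{R} computed from data $x$, and put $\eta=T^{\alpha_0/2}Y$. This scaling does not change the minimisers. Since $T^{\alpha_0}f_0\le C(1+T^{\alpha_1}\bar f_{\lambda_1})$ and $I\le CT^{\alpha_1}\Gamma_1$, the covariance matrix of $\eta$ is at most $CT^{\alpha_1}\Gamma_1$. Therefore
\[
\E R_T(\lambda_1;\eta)^2\le CT^{\alpha_1}/\tr\Gamma_1^{-1}\le C.
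\]
Fix a non-zero $\psi\in C_c^\infty(0,1)$. For $k\ge1$ let $\varphi(\cdot)=\sqrt k\,\psi(k\,\cdot)$, so that $\cE_\beta(\varphi)=k^\beta\cE_\beta(\psi)$, and put $u=T^{\alpha_1}\Gamma_1\varphi_T$. Apply the triangle inequality at $\lambda_1$, and \eqref{test} with $w=\varphi_T$ on $\Lambda'$. By Lemma~\ref{lem:eig}(b), for $s>0$ and large $T$,
\[
R_T(\lambda_1;\eta+su)\le Cs+O_p(1),\qquad
\inf_{\Lambda'}R_T(\lambda;\eta+su)\ge csk^{\alpha_1-a}-O_p(1).
\]
Here $c$ and $C$ do not depend on $k$ or $s$, and the $O_p(1)$ terms do not depend on $s$.

Let $A_T=\{x:\inf_{\Lambda'}R_T(\lambda;x)>R_T(\lambda_1;x)\}$. Choosing first $k$ and then $s$ large gives $\Pr(\eta+su\in A_T)\ge1/2$ for all large $T$. The likelihood ratio of the law of $\eta+su$ to that of $\eta$ has second moment $\exp(s^2T^{-\alpha_0}u^\top\Sigma_{\theta_0}^{-1}u)$. This is bounded in $T$ by Lemma~\ref{lem:eig}. The Cauchy--Schwarz inequality now shows that $\Pr(\eta\in A_T)$ is bounded away from zero. On that event $\widehat\lambda\notin\Lambda'$. \qed

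\section*{Appendix: Proof of Theorem \ref{th:2}}

\paragraph{The Hessian.}
Let $\cN$ be a small closed ball centred at $\theta_0$. For a multi-index $\beta$ with $|\beta|\le3$, differentiation of the inverse gives
\[
\partial^\beta P=P^{1/2}C_\beta P^{1/2}.
\]
Here $C_\beta$ is symmetric and is a fixed linear combination of products of matrices $B(\partial^\gamma f/f)$ with $|\gamma|\le3$. In particular $\partial_jP=-P^{1/2}B_jP^{1/2}$, where $B_j=B(\partial_j\log f)$.

By (A2), $|\partial^\gamma f/f|\le C(1+|\log|\omega||)^3$. Put $D=P^{1/2}\Sigma_{\theta_0}P^{1/2}=B(f_0/f)$, and note that $f_0/f\le C|\omega|^{-|\alpha-\alpha_0|}$. Fix $p>1$ with $p\alpha_0<1$. For any prescribed $q<\infty$, Lemma~\ref{lem:B}(b) shows that, if $\cN$ is small enough,
\begin{equation}\label{norms}
\|P\|_p+\|C_\beta\|_q+\|D\|_q\le C\qquad(\theta\in\cN).
\end{equation}
Taking $1/p+3/q\le1$, we obtain
\[
|\tr\partial^\beta P|\le CT,\qquad \E|(\partial^\beta P)Y|^2=\tr(PC_\beta DC_\beta)\le CT.
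\]
All moments of the norm of a centred normal vector are controlled by the second moment. By Leibniz's rule, every moment of $T^{-1}\nabla^3H(\theta)$ is thus bounded uniformly in $T$ and $\theta\in\cN$. By Fubini's theorem its $L^{2m}(\cN)$ norm is $O_p(1)$. Morrey's inequality then shows that the $1/2$-H\"older constant of $T^{-1}\nabla^2H$ on $\cN$ is $O_p(1)$.

For the rest of this proof all quantities are evaluated at $\theta_0$. Differentiating \eqref{H} gives
\[
\partial_jH=-Q(PB_j),\qquad
\partial_i\partial_jH=\tr(B_iPB_j)+Q(B_iPB_j+PC_{ij}).
\]
The matrix in the last quadratic form is bounded in $\|\cdot\|_{p'}$ for some $p'\in(1,2]$, so its Frobenius norm is $o(T)$. By Lemma~\ref{lem:B}(c), $T^{-1}\tr(B_iPB_j)\to K_{ij}$. Hence $T^{-1}\nabla^2H(\theta_0)\to K$ in probability. Integrating the Hessian along the segment from $\theta_0$ to $\thH$, and using Theorem~\ref{th:1}(a), we find
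\begin{equation}\label{lin}
\thH-\theta_0=T^{-1}\{K^{-1}+o_p(1)\}S_T,\qquad S_T=\big(Q(PB_j)\big)_{j=1}^m.
\end{equation}

\paragraph{Part (i).}
Here $\alpha<1/2$, so $1/f$ meets the integrability condition of Lemma~\ref{lem:B}(c) for some $p>2$. For non-zero $a\in\Real^m$ we have $a^\top S_T=Q(A)$, where $A=B(1/f)B(a^\top\ell)$. That lemma and \eqref{Q} give $T^{-1}\var Q(A)\to a^\top Ja>0$. Also $\|A\|_{p'}\le C$ for $2<p'<p$, so $\|A\|=o(\sqrt T)$. Thus $T^{-1/2}S_T\toD N_m(0,J)$, and (i) follows from \eqref{lin}.

\paragraph{A reduction for parts (ii) and (iii).}
Now $1/2\le\alpha<1$. Let $f^*=\max f$, $L=\log(f^*/f)\ge0$ and $B=B(L)$. Both $L-\alpha\log(1/|\omega|)$ and $\ell_j-2\partial_jd\,\log(1/|\omega|)$ are bounded. Consequently
\begin{equation}\label{red}
\Big\|B_j-\frac{2\partial_jd}{\alpha}B\Big\|\le C,\qquad
S_T=\frac{2\nabla d}{\alpha}\,Q(PB)+O_p(\|P\|_F).
\end{equation}
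By Lemma~\ref{lem:eig}, $\|P\|_F^2$ is $O(T\log T)$ if $\alpha=1/2$, and is $O(T^{2\alpha})$ if $\alpha>1/2$.

Jensen's inequality in \eqref{prob} gives $0\le x^*Bx\le\log(f^*x^*Px)$ for unit vectors $x$. Let $p_k$ and $\kappa_k$ be the eigenvalues of $P$ and $B$ in decreasing order. The min-max principle yields
\begin{equation}\label{logb}
0\le\kappa_k\le\log(f^*p_k),\qquad \|B\|\le\alpha\log T+C.
\end{equation}

\paragraph{Part (ii).}
Let $\alpha=1/2$ and $\Omega=\{\omega:T^{-1}\log T\le|\omega|\le1/\log T\}$. Since $f\sim c_0|\omega|^{1/2}$ at zero,
\[
\av{1_\Omega L^2/f^2}\sim I_T:=\frac{\log^3T}{12\pi c_0^2},\qquad \av{1_\Omega/f^2}=O(\log T).
\]
We first check that
\begin{equation}\label{fej}
F_Th/h\to1\quad\text{uniformly on $\Omega$, for $h=f$, $1/f$ and $fL$}.
\end{equation}
Fix $\varepsilon\in(0,1/2)$. On $|\omega'-\omega|\le\varepsilon|\omega|$ we have $h(\omega')/h(\omega)=1+O(\varepsilon)+o(1)$. Outside this interval the Fej\'er kernel has mass at most $C_\varepsilon/(T|\omega|)$, and the contribution to $F_Th(\omega)$ is at most
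\[
\frac{C_\varepsilon}{T}\int_{-\pi}^\pi\frac{h(\omega')}{\omega^2+\omega'^2}\,d\omega'\le\frac{C'_\varepsilon\,h(\omega)}{T|\omega|}.
\]
As $T|\omega|\ge\log T$, this proves \eqref{fej}. By \eqref{sand}, $\rho_T\to1$ uniformly on $\Omega$.

We now bound the two terms of $\var Q(PB)=\tr(PB)^2+\tr P^2B^2$ from both sides. The function $\Phi(x)=x^2\log^2(f^*x)$ is convex for $x\ge1/f^*$. The Cauchy--Schwarz inequality, von Neumann's trace inequality, \eqref{logb} and Lemma~\ref{lem:B}(b) give in turn
\[
\tr(PB)^2\le\tr P^2B^2\le\sum_kp_k^2\kappa_k^2\le\tr\Phi(P)\le T\av{\rho_TL^2/f^2}.
\]
By Lemma~\ref{lem:B}(a), the complement of $\Omega$ contributes $O(\log^2T\,\log\log T)$ to the last integral. The right side is therefore $TI_T\{1+o(1)\}$.

For the lower bound, put $x=f^{1/2}P^{1/2}v$ and $z=f^{-1/2}\Sigma^{1/2}v$. Uniformly on $\Omega$ we have $|x|^2=\rho_T\to1$ and $|z|^2=F_Tf/f\to1$, while $x^*z=1$. Hence $|x-z|\to0$. With $A=P^{1/2}BP^{1/2}$, it follows from \eqref{logb} and \eqref{fej} that
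\[
f\,v^*Av=x^*Bx=z^*Bz+o(\log T)=\frac{F_T(fL)}{f}+o(\log T)=L+o(\log T)
\]
uniformly on $\Omega$. Therefore
\[
\tr(PB)^2=\tr A^2=T\av{|Av|^2}\ge T\av{1_\Omega(v^*Av)^2}=TI_T\{1+o(1)\}.
\]
Thus $\var Q(PB)\sim2TI_T$. Since $\|PB\|^2=O(T\log^2T)$, the variable $Q(PB)$ is asymptotically normal. By \eqref{red},
\[
(T\log^3T)^{-1/2}S_T\toD N_m\Big(0,\frac{8}{3\pi c_0^2}\nabla d\,\nabla d^\top\Big),
\]
and \eqref{lin} gives (ii).

\paragraph{Part (iii).}
Identify $x\in\Real^T$ with the step function equal to $\sqrt T\,x_t$ on $((t-1)/T,t/T]$. This embeds $\Real^T$ isometrically in $L^2(0,1)$. Matrices are extended by zero on the orthogonal complement. Put
\[
G_T=c_0T^{-\alpha}P,\qquad m_T(\xi)=c_0^{-1}T^\alpha f(\xi/T)\quad(|\xi|\le\pi T).
\]
Then $m_T(\xi)\asymp|\xi|^\alpha$ uniformly, and $m_T(\xi)\to|\xi|^\alpha$.

\begin{lemma}\label{lem:G}
For $1/2<\alpha<1$, $G_T\to G$ in Hilbert--Schmidt norm, and $\nu_k\le Ck^{-\alpha}$.
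\end{lemma}

\begin{proof}
Let $h_T\to h$ weakly in $L^2(0,1)$, possibly along a subsequence, and put $x_T=G_Th_T$. For each $z\in\Real^T$,
\begin{equation}\label{weak}
\frac1{2\pi}\int m_T\,\tilde x_T\,\overline{\tilde z}\,d\xi=(h_T,z).
\end{equation}
By Lemma~\ref{lem:eig}, $x_T$ is bounded. Taking $z=x_T$ shows that $\int|\xi|^\alpha|\tilde x_T|^2d\xi$ is bounded too. Pass to a subsequence along which $x_T\to x$ weakly. For each $\xi$ and all large $T$,
\[
\tilde x_T(\xi)=\int_0^1x_T(s)e^{-i\xi\lceil Ts\rceil/T}ds,
\]
so $\tilde x_T\to\widehat x$ pointwise and boundedly. Since $\int_{|\xi|>r}|\tilde x_T|^2\le Cr^{-\alpha}$, this convergence also holds in $L^2(\Real)$. Thus the norms of $x_T$ converge to that of $x$, and $x_T\to x$ strongly. By Fatou's lemma, $\cE_\alpha(x)<\infty$.

Taking $z=\varphi_T$ in \eqref{weak} and using Lemma~\ref{lem:eig}(b), we obtain $\cE_\alpha(x,\varphi)=(h,\varphi)$ for all $\varphi\in C_c^\infty(0,1)$. These functions are dense in the domain of $\cE_\alpha$, as one sees by contracting the support towards $1/2$ and mollifying. Hence $x=Gh$.

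We have shown that $G_Th_T\to Gh$ strongly for every weakly convergent sequence. As $G$ is compact, also $Gh_T\to Gh$. Weak compactness of the unit ball now gives $\|G_T-G\|\to0$. The eigenvalues $\nu_{k,T}$ of $G_T$ therefore tend to $\nu_k$, and $\nu_{k,T}\le Ck^{-\alpha}$ by Lemma~\ref{lem:eig}. Since $2\alpha>1$, the Hilbert--Schmidt norms converge. Together with convergence in operator norm, this proves the lemma.
\end{proof}

Let $e_{k,T}$ be orthonormal eigenvectors of $G_T$ for the eigenvalues $\nu_{k,T}$, and fix $k$. We have $e_{k,T}=G_Te_{k,T}/\nu_{k,T}$. So every subsequence has a further subsequence along which $e_{k,T}$ converges strongly to a unit function $e$ with $Ge=\nu_ke$, and hence $\cE_\alpha(e)=1/\nu_k$. By \eqref{toep},
\[
\frac{e_{k,T}^\top Be_{k,T}}{\alpha\log T}
=\frac{\nu_{k,T}}{2\pi}\int m_T(\xi)\,\frac{L(\xi/T)}{\alpha\log T}\,|\tilde e_{k,T}(\xi)|^2d\xi.
\]
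The integrand is non-negative and $L(\xi/T)/(\alpha\log T)\to1$ for $\xi\ne0$. By Fatou's lemma the lower limit is at least $\nu_k\cE_\alpha(e)=1$. On the other hand, $\|B\|/(\alpha\log T)\le1+o(1)$ by \eqref{logb}.

It follows, on expanding the square, that $\Delta=B/(\alpha\log T)-I$ satisfies $|\Delta e_{k,T}|\to0$ for each $k$. As $\|\Delta\|\le C$ and $\nu_{k,T}\le Ck^{-\alpha}$, we conclude that
\begin{equation}\label{delta}
\|\Delta G_T\|_F\to0,\qquad \|\Delta G_T^{1/2}\|\to0.
\end{equation}
Combining this with \eqref{Q} and \eqref{red} gives
\begin{equation}\label{ST}
\frac{S_T}{T^\alpha\log T}=\frac{2\nabla d}{c_0}\,Q(G_T)+o_p(1).
\end{equation}
To find the limit law, realise $x\mapsto x^\top Z$, for all $T$, as the restriction of one Gaussian white noise on $L^2(0,1)$. Then $Q(G_T)$ is the double Wiener integral of the kernel of $G_T$. By Lemma~\ref{lem:G} it converges in mean square to that of $G$, which is $W$. Since $1-\alpha=1+2d_0$, equation \eqref{lin} proves (iii). \qed

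\section*{Appendix: Proof of Theorem \ref{th:3}}

Consistency was proved with Theorem~\ref{th:1}(a). Minimising over $\mu$ gives
\[
\min_\mu H(\mu,\theta)=H(\theta)-\tfrac12\zeta^2,\qquad \zeta=u^\top PY,\qquad u=P\one/|P\one|.
\]
For $\theta\in\cN$ we have $\one^\top\Sigma\one=T\,F_Tf(0)\le CT^{1-\alpha}$. The Cauchy--Schwarz inequality then gives $\one^\top P\one\ge cT^{1+\alpha}$ and $|P\one|\ge T^{-1/2}\one^\top P\one$. Hence
\begin{equation}\label{ratio}
\frac{|(\partial^\beta P)\one|}{|P\one|}\le\|P\|^{1/2}\|C_\beta\|\Big(\frac{T}{\one^\top P\one}\Big)^{1/2}\le C\|C_\beta\|T^{\alpha^-/2}.
\end{equation}
Below, $\varepsilon>0$ may change from line to line and can be made arbitrarily small by shrinking $\cN$. Taking $q$ large in \eqref{norms} gives $\|C_\beta\|+\|D\|\le CT^\varepsilon$. So, for $|\beta|\le3$ and any non-random vector $x$,
\begin{equation}\label{linvar}
\var\{x^\top(\partial^\beta P)Y\}=x^\top P^{1/2}C_\beta DC_\beta P^{1/2}x\le C|x|^2T^{\alpha_0^++\varepsilon}.
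\end{equation}
By \eqref{ratio}, $|\partial^\beta u|\le CT^{|\beta|\alpha_0^-/2+\varepsilon}$. The derivatives of $\zeta$ are normal, so Leibniz's rule gives, for every $q$ and uniformly on $\cN$,
\begin{equation}\label{zeta}
\{\E|\partial^\beta(\zeta^2)|^q\}^{1/q}\le C_qT^{\alpha_0^++|\beta|\alpha_0^-/2+\varepsilon}.
\end{equation}
The exponent is $|\alpha_0|+\varepsilon<1$ when $|\beta|=2$, and it is less than $2$ when $|\beta|=3$. For $q>m$ and $0<r\le1$, Morrey's inequality implies that any $C^1$ function $X$ on $\cN$ satisfies
\[
\sup_\cN|X|\le Cr^{-m/q}\big(\|X\|_{L^q(\cN)}+r\|\nabla X\|_{L^q(\cN)}\big).
\]
Taking $X=\nabla^2(\zeta^2)$, $r=T^{-2}$ and $q$ large shows that $\sup_\cN|\nabla^2(\zeta^2)|=o_p(T)$. Thus \eqref{lin} holds for $\thH^\circ$ with $S_T$ replaced by $S_T+\zeta\nabla\zeta$, evaluated at $\theta_0$.

In case (i), $\alpha_0^++\alpha_0^-/2<1/2$, so \eqref{zeta} gives $\zeta\nabla\zeta=o_p(\sqrt T)$.

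In case (ii), we have $D=I$ and $\|B_j\|=O(\log T)$ at $\theta_0$. Then \eqref{ratio} and the identity in \eqref{linvar} give $\zeta\nabla\zeta=O_p(\sqrt T\log T)$, which is again negligible.

In case (iii), \eqref{red} and \eqref{delta} give
\[
\|(\partial_jP+2\partial_jd\,\log T\,P)\Sigma^{1/2}\|=\|P^{1/2}(B_j-2\partial_jd\,\log T\,I)\|=o(T^{\alpha/2}\log T).
\]
Also $|P^{1/2}\one|/|P\one|\le CT^{-\alpha/2}$, as in \eqref{ratio}. Hence $(\partial_jP)\one$ differs from a multiple of $P\one$ by $o(|P\one|\log T)$, and so $|\partial_ju|=o(\log T)$. It follows that
\[
\partial_j\zeta=-2\partial_jd\,\log T\,\zeta+o_p(T^{\alpha/2}\log T).
\]
Since $\zeta=c_0^{-1/2}T^{\alpha/2}u^\top G_T^{1/2}Z$, equation \eqref{ST} becomes
\[
\frac{S_T+\zeta\nabla\zeta}{T^\alpha\log T}=\frac{2\nabla d}{c_0}\big\{Q(G_T)-(u^\top G_T^{1/2}Z)^2\big\}+o_p(1).
\]
By Lemma~\ref{lem:G}, $u\to u_*$ and $G_T^{1/2}u\to G^{1/2}u_*$ in $L^2(0,1)$. In the white noise realisation used above, the expression in braces therefore converges in probability to $W^\circ$. \qed

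\section*{Appendix: Proof of Theorem \ref{th:4}}

We use a result of Adenstedt (1974) \cite{Aden}. For covariance matrix $\Gamma_d$, the best linear unbiased estimator of the mean has weights and variance
\[
\binom{T-1}{t-1}\frac{\mathrm B(t-d,T+1-t-d)}{\mathrm B(1-d,1-d)}\quad(1\le t\le T),\qquad
\frac{\mathrm B(T,1-2d)}{\mathrm B(1-d,1-d)},
\]
where $\mathrm B$ is the beta function. Dividing the weights by the variance gives the entries of $x=x(d)=\Gamma_d^{-1}\one$:
\begin{equation}\label{aden}
x_t=\frac{\Gamma(t-d)\,\Gamma(T+1-t-d)}{\Gamma(1-2d)\,\Gamma(t)\,\Gamma(T+1-t)}\asymp\{t(T+1-t)\}^{-d}.
\end{equation}
Uniformly near $d_0$, it follows that $|x|^2\asymp T^{1-4d}$ and $|\partial_d^jx_t|\le Cx_t\log^jT$ for $j=1,2$. Let $\widehat d$ be the memory component of $\thH^\circ$. Then
\[
\widehat\mu_{\rm H}=N(\widehat d)/|x(\widehat d)|^2,\qquad N(d)=x(d)^\top\Gamma_d^{-1}Y.
\]

\paragraph{The variance at the true value.}
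Put $d=d_0$, $V=x^\top\Gamma_d^{-1}x$ and $\tau=\sum_{t\le T}t^{-4d}$. We show that $V\asymp T^{-2d}\tau$.

The entries $x_t$ are symmetric about the middle of the sample. They decrease in its first half, because $x_{t+1}/x_t=(1-d/t)/\{1-d/(T-t)\}$. Suppose that $|\omega|>4/T$ and let $k=\lceil1/|\omega|\rceil$. The terms of $\check x(\omega)$ within distance $k$ of either end contribute at most $CT^{-d}k^{1-d}$. By Abel summation the others contribute at most $Cx_k/|\omega|$. For $|\omega|\le4/T$, use $\sum_t x_t\le CT^{1-2d}$. In both cases $|\check x(\omega)|\le CT^{-d}(|\omega|+1/T)^{d-1}$, so
\[
V\le\av{|\check x|^2/\bar f_d}\le CT^{-2d}\int_0^\pi(\omega+1/T)^{4d-2}d\omega\le CT^{-2d}\tau.
\]

For the lower bound, use $V\ge(x^\top z)^2/z^\top\Gamma_dz$. If $d>1/4$, then $\tau$ is bounded and $z=(1,0,\dots,0)^\top$ suffices. If $d\le1/4$, take $z_t=t^{-3d}$, so that $x^\top z\ge cT^{-d}\tau$. The lag-$j$ autocovariance is at most $C(1+j)^{2d-1}$ (Hosking (1981) \cite{Hos81}), and hence
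\[
z^\top\Gamma_dz\le C\sum_{t\le T}t^{-3d}\sum_{s\le t}s^{-3d}(1+t-s)^{2d-1}\le C\tau.
\]
This proves $V\asymp T^{-2d}\tau$. Consequently $s_T^2=\sigma_0^2V/|x|^4\asymp T^{6d_0-2}\tau$, which gives the three stated orders.

\paragraph{The effect of estimating $d$.}
By Theorem~\ref{th:3}, $\widehat d-d_0=O_p(T^{-1/2})$. The derivative bound following \eqref{aden} then gives $|x(\widehat d)|/|x(d_0)|\to1$ in probability. Fix $\varepsilon\in(0,d_0)$. By \eqref{linvar}, the standard deviations of $N'$ and $N''$ are at most $CT^{1/2-2d_0+\varepsilon}$ on a small interval about $d_0$. On that interval $\sup|N'|\le|N'(d_0)|+\int|N''|$. Therefore
\[
N(\widehat d)-N(d_0)=O_p(T^{-2d_0+\varepsilon})=o_p(V^{1/2}).
\]
As $N(d_0)$ is exactly normal with mean zero and variance $\sigma_0^2V$, we obtain $\widehat\mu_{\rm H}/s_T\toD N(0,1)$. Finally, $s_T\to0$ exactly when $d_0<1/3$. \qed

\end{document}
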